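# The Exact Order of the Minimax Regret of Empirical Bayes Tests for a Truncation Parameter under Asymmetric Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes tests under asymmetric quadratic loss are studied for the one-sided truncation family with a finite left endpoint and an arbitrary known integrable carrier. For independent observations, an explicit formula gives the minimax regret over all priors with finite second moment, up to constant factors, and a recursive test attains it. The order is $n^{-1/2}$ exactly when one integral condition holds. A zero of the carrier can slow the rate, and the linear term of the loss can then change the exponent. The supremum of the exponents attainable at every fixed prior is also determined.

## 1 Introduction

The empirical Bayes (EB) approach is due to Robbins [2], and convergence rates for EB tests go back to Johns and Van Ryzin [3]. Tests for truncation parameters are treated in [4–8]. Karunamuni [6] and Li and Gupta [7] study optimal rates under regularity conditions on the prior. Liang [8] obtains the rate $n^{-2/3}$, under conditions on the prior, in a related family whose carrier is bounded away from zero.

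The paper [1] allows any nonnegative integrable carrier and builds a recursive kernel test for an asymmetric loss. Its rates approach $n^{-1/2}$ under smoothness and integrability conditions that involve the unknown prior. We ask what rate is possible when these conditions are removed. We know of no earlier answer for a general carrier.

The model of [1] is
$$f(x|\theta)=\frac{u(x)}{U(\theta)}I(a<\theta<x<b),\qquad U(\theta)=\int_\theta^b u(x)\,dx. \tag{1}$$
Our only assumption on it is

**(A1)** $-\infty<a<b\le\infty$, the carrier $u\ge0$ is known and integrable, and $U>0$ on $[a,b)$.

We normalize $U(a)=1$ and write $m(dx)=u(x)dx$. Let $\mathcal G$ be the set of all priors on $(a,b)$ with finite second moment. For $G\in\mathcal G$ the marginal density is
$$f_G=uv,\qquad v(x)=\int_{(a,x)}\frac{dG(\theta)}{U(\theta)}. \tag{2}$$

Given $\theta_0\in(a,b)$, we test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$. A correct decision costs nothing, and a wrong one costs $|\ell(\theta)|$, where
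$$\ell(\theta)=\begin{cases}-k_1(\theta-\theta_0)^2,&\theta\le\theta_0,\\ k_2(\theta-\theta_0)^2+k_3(\theta-\theta_0),&\theta>\theta_0,\end{cases}\qquad k_1,k_2>0,\ k_3\ge0. \tag{3}$$
The two actions are printed with the opposite labels in [1], which does not affect the regret.

A test that accepts $H_0$ with probability $\delta(x)$ has Bayes risk
$$R(\delta,G)=\int B\delta\,dm+C_G,\qquad B(x)=\int_{(a,x)}\ell\,dv, \tag{4}$$
where $C_G$ does not depend on $\delta$. Thus $\delta_G=I(B\le0)$ is a Bayes test. An EB test $\delta_n$ also uses past observations $X_1,\dots,X_n$, which are i.i.d. with density $f_G$ and independent of the present problem. Its regret and the minimax regret are
$$\rho(\delta_n,G)=\int|B|\,E|\delta_n-\delta_G|\,dm,\qquad M_n=\inf_{\delta_n}\sup_{G\in\mathcal G}\rho(\delta_n,G). \tag{5}$$

We determine the order of $M_n$ under (A1). Roughly, cut $(a,b)$ into cells $I$ on which $\ell$ increases by about $\varepsilon$. Then regret of order $\varepsilon$ requires about $\sum_I1/m(I)$ past observations, after a correction for the right tail, and this number suffices. In particular,
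$$M_n=O(n^{-1/2})\iff \sup_{a<x<b}\ U(x)^2\int_a^x\frac{\ell'(t)^2}{u(t)}\,dt<\infty. \tag{6}$$
For $u(x)\propto(x-\theta_0)^2$ on a bounded interval, $M_n$ has order $n^{-1/2}$ when $k_3=0$ and order $n^{-1/3}$ when $k_3>0$.

Several tools are borrowed. Matching a biased linear estimator with a two-point bound follows Donoho and Liu [9]. The logarithmic barrier comes from optimization [10], and the empirical process and testing inequalities are standard [11,12]. Lower bounds at one fixed distribution go back at least to Devroye [13]. Condition (6) resembles Muckenhoupt's condition for Hardy's inequality [14].

Section 2 constructs the test and proves the lemmas. Section 3 gives the rates and examples.

## 2 Construction of the Recursive EB Test

Fix $\theta_1\in(\theta_0,b)$. Positive constants $c,C,C_1,\dots$ depend only on $a,\theta_0,\theta_1,k_1,k_2,k_3$ and $U(\theta_1)$.

Put $w=\ell+2|\ell(a)|$. This function is continuous and strictly increasing, with $w\ge c$ and $w\ge|\ell|$. Also $w\le C\ell$ on $[\theta_1,b)$, and $v(\theta_1)\le1/U(\theta_1)$. Splitting integrals at $\theta_1$ gives, for all $G$ and $x$,
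$$B(x)\ge-C,\qquad c\,v(x)\le\int_{(a,x)}w\,dv\le C_*(1+B^+(x)), \tag{7}$$
where $B^+=\max(B,0)$ and $C_*\ge1$ is a known constant.

Let $z_i=\min\{x\ge a:U(x)\le2^{-i}\}$ for $i\ge0$. On the *block* $J_i=[z_i,z_{i+1})$ we have $2^{-i-1}<U\le2^{-i}$, and $m(J_i)=2^{-i-1}$.

Throughout, $\varepsilon$ ranges over $\{1,\frac12,\frac14,\dots\}$. If $2^i\varepsilon\le1$, mark the points $x\in(z_i,z_{i+1}]$ at which
$$\log w(z_{i+1})-\log w(x)$$
is an integer multiple of $2^i\varepsilon$. The half-open intervals between consecutive marks are the *$\varepsilon$-cells* of $J_i$. They cover $J_i$ except for a leftmost *remainder*, on which $\log w$ increases by at most $2^i\varepsilon$. If $2^i\varepsilon>1$, the block has no cells.

Let $d_I$ be the increment of $\ell$ over a cell $I\subset J_i$. For $x$ in the closure of $I$,
$$2^{i-1}\varepsilon\,w(x)\le d_I\le2^{i+1}\varepsilon\,w(x). \tag{8}$$
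Define
$$V_i(\varepsilon)=4^{-i}\sum_{I\subset J_i}\frac{d_I^2}{m(I)},\qquad \varepsilon_{n,i}=\min\{\varepsilon:V_i(\varepsilon)\le n\varepsilon^2\}. \tag{9}$$
A positive number divided by zero is $\infty$, and $\varepsilon_{n,i}=1$ if no $\varepsilon$ qualifies.

Halving $\varepsilon$ splits every cell into two cells. Hence $V_i(\varepsilon/2)\ge V_i(\varepsilon)$ by the Cauchy–Schwarz inequality. Since $V_i(\varepsilon)>0$ for small $\varepsilon$, the number $\varepsilon_{n,i}$ is well defined.

Let $K$ be an integer or $\infty$, with $2^{-K}<U(\theta_1)$, and put
$$\varepsilon_n=\sup_{i\le K}\varepsilon_{n,i}. \tag{10}$$
The main test uses $K=\infty$. Finite $K$ is needed only in Theorem 3.2, and no constant depends on $K$.

Let $\gamma_j=d_I/m(I)$ on each $\varepsilon_j$-cell $I$ of the blocks with $i\le K$, and let $\gamma_j=0$ elsewhere. If $\varepsilon_j=1$, take $\gamma_j\equiv0$ instead. At stage $j$ we approximate $\ell$ by
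$$g_j(x)=\ell(a)+\int_a^x\gamma_j\,dm.$$

Write $x(y)=\min\{x\ge a:U(x)\le y\}$, $\tilde B(y)=B(x(y))$ and $\tilde v(y)=v(x(y))$. The map $U$ sends $m$ to Lebesgue measure on $(0,1)$, and $x(U(x))=x$ for $m$-almost every $x$. So the test $I(U(x)\ge y)$ has risk $\Phi(y)+C_G$, where
$$\Phi(y)=\int_y^1\tilde B(t)\,dt.$$
Let $y_0=U(\theta_0)$. The function $B$ is nonpositive up to $\theta_0$ and nondecreasing afterwards. Therefore $\Phi$ is continuous and convex on $[0,y_0]$, and the minimum Bayes risk is $\min_{[0,y_0]}\Phi+C_G$. By (7), $\Phi'\le C$.

We estimate $\Phi$ by the recursion
$$\Phi_n(y)=\frac{n-1}{n}\Phi_{n-1}(y)+\frac1n\Big[g_n(X_n)I(U(X_n)\ge y)-\gamma_n(X_n)(U(X_n)-y)^+\Big]. \tag{11}$$
As in [1], a new observation adds one term, and earlier terms are not recomputed.

Put $h=64C_*\varepsilon_n$ and $\sigma=\max(h,2^{-K})$. If $h\ge y_0$, let $\hat y=y_0$. Otherwise let $\hat y$ be the smallest minimizer of
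$$\Phi_n(y)-h\log y$$
over the grid consisting of $y_0$ and the points $\sigma,\sigma+h,\sigma+2h,\dots$ below $y_0$. The EB test is
$$\delta_n^*(x)=I(U(x)\ge\hat y). \tag{12}$$
The barrier $-h\log y$ keeps the errors from different blocks from accumulating.

**Lemma 2.1.** *Suppose $\varepsilon_n<1$, $j\le n$ and $U(x)\ge2^{-K}$. Then*
$$|\ell(x)-g_j(x)|\le\frac{4\varepsilon_jw(x)}{U(x)},\qquad 0\le g_j(x)-\ell(a)\le C\varepsilon_n\sqrt{\frac n{U(x)}}, \tag{13}$$
$$\int_a^x\gamma_j^2U\,dm\le\frac{2n\varepsilon_n^2}{U(x)},\qquad \gamma_j(x)U(x)\le Cn\varepsilon_n. \tag{14}$$

**Proof.** Let $x\in J_i$, so that $i\le K$ and $2^i\le1/U(x)$. If $\varepsilon_j=1$ or $2^i\varepsilon_j>1$, then $\ell(a)\le g_j(x)\le\ell(x)$. The first bound follows from $\ell(x)-\ell(a)\le w(x)$.

Otherwise, $g_j$ and $\ell$ have equal increments over each complete cell to the left of $x$. The remainders contribute at most $\sum_{l\le i}2^l\varepsilon_jw(x)$ to $|\ell(x)-g_j(x)|$. A cell containing $x$ contributes at most $2^{i+1}\varepsilon_jw(x)$ by (8). This proves the first bound.

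Since $\varepsilon_j\ge\varepsilon_n$, we have $V_l(\varepsilon_j)\le n\varepsilon_n^2$ for $l\le K$. Thus
$$\int_{J_l}\gamma_j^2U\,dm\le2^ln\varepsilon_n^2,\qquad \int_{J_l}\gamma_j\,dm\le(2^ln\varepsilon_n^2)^{1/2}.$$
Summing over $l\le i$ gives the next two bounds. Finally, on a cell $I\subset J_i$, (8) gives $\gamma_jU\le2^in\varepsilon_n^2/d_I\le Cn\varepsilon_n$. ∎

When $h<y_0$, define a measure on $[\sigma,y_0]$ by
$$\mu(dy)=\big(h/y+\tilde B^+(y)\big)\,dy.$$
Write $\mu[y,y']$ for the mass between two points, in either order.

**Lemma 2.2.** *We have $\varepsilon_n\ge cn^{-1/2}$. If $h<y_0$, then for $y,y'\in[\sigma,y_0]$,*
$$|(E\Phi_n-\Phi)(y)-(E\Phi_n-\Phi)(y')|\le\tfrac14\mu[y,y']. \tag{15}$$

**Proof.** If $\varepsilon_n=1$, the first claim is trivial and $h>y_0$. Otherwise (13) at $x=\theta_1$ gives $\ell(\theta_1)-\ell(a)\le C\varepsilon_n\sqrt n$, which is the first claim.

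For $j\le n$, every dyadic $\varepsilon$ with $\varepsilon_n\sqrt{n/j}\le\varepsilon\le1$ satisfies $V_i(\varepsilon)\le j\varepsilon^2$ for all $i\le K$. Hence $\varepsilon_j\le2\varepsilon_n\sqrt{n/j}$, and $n^{-1}\sum_{j\le n}\varepsilon_j\le4\varepsilon_n$.

By Fubini's theorem,
$$B_j(x):=\int_{(a,x)}g_j\,dv=g_j(x)v(x)-\int_a^x\gamma_jv\,dm.$$
Integrating over $\{U\ge y\}$ shows that
$$E\Phi_n(y)=\int_y^1\frac1n\sum_{j\le n}B_j(x(t))\,dt.$$
By (7) and (13), at every point where $U\ge\sigma$,
$$\Big|B-\frac1n\sum_jB_j\Big|\le\frac{16C_*\varepsilon_n(1+B^+)}{U}\le\frac14\Big(\frac hU+B^+\Big).$$
Integration gives (15). ∎

**Lemma 2.3.** *Let $h<y_0$ and $Y=\Phi_n-E\Phi_n$. For every closed interval $S\subset[\sigma,y_0]$,*
$$E\sup_{y,y'\in S}|Y(y)-Y(y')|^4\le Ch^2(\mu(S)+h)^2.$$

**Proof.** Write $Y=Y_1-Y_2$, according to the two terms in (11). The density of $U(X_j)$ is $\tilde v$. Since $y\ge h$ on $S$, (7) gives
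$$h^2\,\frac{\tilde v(y)}y\,dy\le Ch\,\mu(dy). \tag{16}$$

For $Y_1$, let $\xi_j=n^{-1}g_j(X_j)I(U(X_j)\in S)$. By (13) and Lemma 2.2, $1+g_j^2\le Cnh^2/U$ wherever $U\ge\sigma$. Hence $|\xi_j|\le Ch$, and (16) gives $\sum_jE\xi_j^2\le Ch\mu(S)$.

Symmetrize with independent random signs, condition on the observations, and order them by $U(X_j)$. The symmetrized process is then a sequence of partial sums. The inequalities of Doob and Khintchine give
$$E\sup_{y,y'\in S}|Y_1(y)-Y_1(y')|^4\le CE\Big(\sum_j\xi_j^2\Big)^2\le C\big(h^2\mu(S)^2+h^3\mu(S)\big).$$

For $Y_2$, fix $y<y'$ in $S$. The increment $Y_2(y)-Y_2(y')$ is the centered sum of
$$\zeta_j=\frac{\gamma_j(X_j)}n\int_y^{y'}I(t<U(X_j))\,dt.$$
By (14),
$$|\zeta_j|\le Ch\min\{1,\log(y'/y)\}\le C(h\mu[y,y'])^{1/2}.$$
In $\zeta_j^2$, bound one copy of the integral by $U(X_j)$. Monotonicity of $v$, (14) and (16) give
$$\sum_jE\zeta_j^2\le\frac1{n^2}\sum_j\int_y^{y'}\tilde v(t)\int_a^{x(t)}\gamma_j^2U\,dm\,dt\le Ch\mu[y,y'].$$
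It follows that $E|Y_2(y)-Y_2(y')|^4\le C(h\mu[y,y'])^2$.

Divide $S$ into $2^k$ intervals of equal $\mu$-mass. The largest increment of $Y_2$ across one of them has $L^4$ norm at most $C2^{-k/4}(h\mu(S))^{1/2}$. Since $Y_2$ is continuous, summing over $k\ge0$ bounds its oscillation as required. ∎

**Lemma 2.4.** *For every $G\in\mathcal G$ and $n\ge1$,*
$$E\Phi(\hat y)-\min_{[2^{-K},y_0]}\Phi\le C\varepsilon_n.$$

**Proof.** If $h\ge y_0$, this follows from $\Phi'\le C$. Let $h<y_0$. Let $y^\circ$ minimize the convex function $F(y)=\Phi(y)-h\log y$ on $[\sigma,y_0]$, and put $D=F-F(y^\circ)$.

We first show that
$$\Phi(y^\circ)-\min_{[2^{-K},y_0]}\Phi\le Ch. \tag{17}$$
To the right of $y^\circ$ we have $F'\ge0$, so $\Phi$ increases there. For points to the left there are three cases. If $y^\circ>\sigma$, then $\Phi'(y^\circ-)\le h/y^\circ$, and convexity gives $\Phi(y^\circ)-\Phi(y)\le h$ for all $y<y^\circ$. If $y^\circ=h$, use $\Phi'\le C$. If $y^\circ=2^{-K}$, there are no such points in the minimum. This proves (17).

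Next put $p=y/y^\circ$. Convexity of $\Phi$ and optimality of $y^\circ$ imply
$$D(y)\ge h(p-1-\log p)\ge h(|\log p|-1).$$
Almost everywhere on $(y^\circ,y_0)$ we have $\tilde B^+=0$. Almost everywhere on $(\sigma,y^\circ)$ we have $\tilde B^+\le\tilde B+h/y=-F'$. Consequently
$$\mu[y,y^\circ]\le2D(y)+h,\qquad \Phi(y)-\Phi(y^\circ)\le2D(y)+h. \tag{18}$$

Let $y_1$ be the smallest grid point that is at least $y^\circ$. Since $F'\le C$, we have $D(y_1)\le C_1h$. The definition of $\hat y$, together with (15) and (18), yields
$$D(\hat y)\le C_2h+2|Y(\hat y)-Y(y_1)|,\qquad C_2=3C_1+1.$$

For $r\ge4C_2h$, the interval $S_r=\{D\le r\}$ contains $y_1$ and has $\mu(S_r)\le6r$. If $r/2<D(\hat y)\le r$, then $Y$ oscillates by at least $r/8$ on $S_r$. By Lemma 2.3, this has probability at most $Ch^2/r^2$. Summing over $r=2^k\cdot4C_2h$, $k\ge0$, gives $ED(\hat y)\le Ch$. The lemma now follows from (17) and (18). ∎

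For the lower bounds it is convenient to specify $dv$ up to normalization. For a measure $P$ on $(a,b)$ with $\|P\|:=\int w\,dP<\infty$, put
$$v_P(x)=P((a,x)),\qquad B_P(x)=\int_{(a,x)}\ell\,dP,\qquad Z_P=\int U\,dP=\int v_P\,dm.$$
If $P\ne0$, then $dG_P=U\,dP/Z_P$ defines a prior in $\mathcal G$, with $v=v_P/Z_P$ and $B=B_P/Z_P$.

Each of $Z_P$, $\sup v_P$ and $\sup|B_P|$ is at most $C\|P\|$. The same bounds apply to differences of measures, with $\|\cdot\|$ the weighted total variation. Therefore, for a fixed $n$ and $\delta_n$, the regret $\rho(\delta_n,G_P)$ is continuous in $P\neq0$ for this norm.

We use the following two-point bound. Suppose that $B_{P_\pm}=\pm\Delta$ on a set $A$, where $\Delta>0$, and that
$$\int\big(\sqrt{v_{P_+}}-\sqrt{v_{P_-}}\big)^2dm\le\frac{Z_{P_+}}{4n}. \tag{19}$$
Normalization multiplies the distance by at most $2/\sqrt{Z_{P_+}}$, so the marginal densities satisfy $\int(\sqrt{f_+}-\sqrt{f_-})^2\le1/n$. Le Cam's inequality [12] gives
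$$\int\min(f_+^{\otimes n},f_-^{\otimes n})\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18.$$
The two Bayes tests disagree on $A$. By (5), every $\delta_n$ therefore satisfies
$$\max_\pm Z_{P_\pm}\,\rho(\delta_n,G_{P_\pm})\ge\Delta\,m(A)/16. \tag{20}$$

Call $(P,Q)$ *balanced for block $i$* if $Q$ is an open subinterval of $(\max(z_{i+1},\theta_1),b)$ with $m(Q)>0$, and $B_P=0$ on $Q$. We allow $P=0$.

**Lemma 2.5.** *Let $(P,Q)$ be balanced for block $i$, and let $0<\eta\le1$. For every $n$ and $\delta_n$ there is a pair $(P',Q')$, balanced for block $i$, such that $P'\ge P$, $\|P'-P\|\le C\eta$, and*
$$Z_{P'}\,\rho(\delta_n,G_{P'})\ge c\,\eta\,2^im(Q)\,\varepsilon_{n,i}.$$

**Proof.** Let $\varepsilon=\varepsilon_{n,i}/2$. Then $V_i(\varepsilon)>n\varepsilon^2$, so $J_i$ has cells and $2^i\varepsilon\le1$. Put $\tau=\eta U(\theta_1)2^i\varepsilon$, and give these cells the masses
$$p_I=\frac{\tau\,d_I}{4^iV_i(\varepsilon)\,m(I)}.$$
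If some cell has $m(I)=0$, instead give one such cell the mass $\tau/d_I$ and all others mass zero. In both cases, using (8),
$$\sum_Ip_Id_I=\tau,\qquad \sum_Ip_I\sup_Iw\le2\eta,\qquad \sum_Ip_I^2m(I)\le\frac{\eta^2U(\theta_1)^2}n. \tag{21}$$
Let $H_-$ place the masses $p_I$ at the left endpoints of the cells, and let $H_+$ place them at the right endpoints.

Choose $a'\in(a,(a+\theta_0)/2)$ to the left of all these cells. Let $H_0$ consist of an atom of mass $\eta$ at $a'$ and a further atom at $a'$ or $\theta_1$, chosen so that $\int\ell\,d(H_0+H_+)=0$. Since $\ell(a')\le-c$ and $\ell(\theta_1)\ge c$, this is possible with $\|H_0\|\le C\eta$. By (21), $\int\ell\,d(H_0+H_-)=-\tau$.

Divide $Q$ at points $x_1<x_2$ into three open intervals of equal $m$-mass. Let $N$ have mass $\tau/(2\ell(x_k))$ at $x_k$ for $k=1,2$. Then $\|N\|\le C\eta$. Define
$$P_\pm=P+H_0+N+H_\pm.$$
On the three parts of $Q$, the function $B_{P_+}$ equals $0,\tau/2,\tau$, and $B_{P_-}$ equals $-\tau,-\tau/2,0$. So each measure forms a balanced pair with one of the outer parts.

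Almost everywhere, $v_{P_-}-v_{P_+}$ equals $p_I$ on each cell $I$ and vanishes elsewhere. Both functions are at least $\eta$ on the cells. The left side of (19) is thus at most $\sum_Ip_I^2m(I)/(4\eta)$. Since $Z_{P_+}\ge\eta U(\theta_1)$, condition (19) follows from (21). Apply (20) to the middle part of $Q$, and let $P'$ be the measure attaining the maximum. ∎

## 3 Minimax Regret and Best Convergence Rates of Empirical Bayes Tests

**Theorem 3.1.** *Assume (A1). Let $\varepsilon_n=\sup_{i\ge0}\varepsilon_{n,i}$, and let $\delta_n^*$ be the recursive test (12) with $K=\infty$. For every $n\ge1$,*
$$c\,\varepsilon_n\le M_n\le\sup_{G\in\mathcal G}\rho(\delta_n^*,G)\le C\varepsilon_n. \tag{22}$$
*Moreover:*

*(I) $M_n\to0$ if and only if every nondegenerate subinterval of $(a,b)$ has positive $m$-mass.*

*(II) $M_n\ge cn^{-1/2}$, and the equivalence (6) holds.*

**Proof.** Lemma 2.4 gives the upper bound. For the lower bound, apply Lemma 2.5 with $P=0$, $\eta=1$ and $Q=(\max(z_{i+1},\theta_1),b)$. Then $2^im(Q)\ge U(\theta_1)/2$ and $Z_{P'}\le C$. Hence $M_n\ge c\varepsilon_{n,i}$ for every $i$, which proves (22).

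For (I), note that there are finitely many $\varepsilon$-cells for each $\varepsilon$. So $\varepsilon_n\to0$ exactly when all cells have positive mass. Every nondegenerate interval contains a cell once $\varepsilon$ is small enough.

The first claim of (II) follows from Lemma 2.2. By (9), $\varepsilon_n=O(n^{-1/2})$ if and only if $\sup_{i,\varepsilon}V_i(\varepsilon)<\infty$. We claim that
$$\sup_\varepsilon V_i(\varepsilon)=4^{-i}\int_{J_i}\frac{\ell'(x)^2}{u(x)}\,dx. \tag{23}$$
The inequality "$\le$" is Cauchy–Schwarz on each cell. For the reverse, write $d_I^2/m(I)$ as the Lebesgue integral over $I$ of $(\operatorname{avg}_I\ell')^2/\operatorname{avg}_Iu$. The cells shrink to points and exhaust the interior of $J_i$. Lebesgue's differentiation theorem and Fatou's lemma give "$\ge$".

The supremum over $i$ of (23) is comparable to the supremum in (6). One direction follows by taking $x=z_{i+1}$, and the other by summing a geometric series. ∎

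The rates in [1] are stated at a fixed prior, with constants that may depend on it. The next theorem treats that formulation.

**Theorem 3.2.** *Assume (A1), and let $\psi_n>0$.*

*(I) If $\varepsilon_{n,i}=o(\psi_n)$ for each fixed $i$, then some sequence of tests has regret $o(\psi_n)$ at every $G\in\mathcal G$.*

*(II) If $\limsup_n\varepsilon_{n,i}/\psi_n=\infty$ for some $i$, then for every sequence of tests there is a $G\in\mathcal G$ with*
$$\limsup_n\rho(\delta_n,G)/\psi_n=\infty. \tag{24}$$

*(III) If $\psi_n=o(n^{-1/2})$, then for every sequence of tests, (24) holds at some prior $G_P$ where $P$ has a compactly supported $C^\infty$ density.*

*Consequently, the supremum of the $q$ for which some sequence of tests has regret $O(n^{-q})$ at every $G\in\mathcal G$ is*
$$q^*=\inf_{i\ge0}\ \liminf_{n\to\infty}\frac{\log(1/\varepsilon_{n,i})}{\log n}.$$

**Proof of (I).** Choose $K=K_n\to\infty$ so slowly that $\max_{i\le K_n}\varepsilon_{n,i}=o(\psi_n)$. Put $\omega=2^{-K}$. Compute $\hat y$ with this $K$, and use the threshold $\bar y=\hat y\,I(\hat y>2\omega)$. Let $\Phi_*=\min_{[0,y_0]}\Phi$. By Lemma 2.4, it suffices to show that for each $G$ and all large $n$,
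$$\Phi(\bar y)-\Phi_*\le2\Big(\Phi(\hat y)-\min_{[\omega,y_0]}\Phi\Big). \tag{25}$$

Suppose first that $\Phi(0)=\Phi_*$. The left side vanishes if $\hat y\le2\omega$. Otherwise convexity and monotonicity give $\Phi(\omega)-\Phi(0)\le\Phi(\hat y)-\Phi(\omega)$, and (25) follows.

Suppose next that $\Phi(0)>\Phi_*$. For large $n$, the interval $[\omega,y_0]$ contains a minimizer of $\Phi$. By continuity, we also have $\Phi-\Phi_*\ge(\Phi(0)-\Phi_*)/2$ on $[0,2\omega]$. Again (25) follows.

**Proof of (II).** Start with $P_0=0$ and apply Lemma 2.5 repeatedly in block $i$. At step $k$, first choose $\eta_k\le2^{-k}$, and then choose $n_k>n_{k-1}$. The numbers $Z_{P_k}$ stay bounded. By the hypothesis, $n_k$ can therefore be chosen so that
$$\rho(\delta_{n_k},G_{P_k})>2k\psi_{n_k}.$$
By continuity, all later $\eta$'s can be taken so small that the limit $P=\lim P_k$ satisfies $\rho(\delta_{n_k},G_P)>k\psi_{n_k}$. This proves (24).

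**Proof of (III).** Take measures $H$ and $H'$ with smooth densities, compactly supported in $(\theta_0,\theta_1)$ and $(a,\theta_0)$ respectively, such that $\int\ell\,dH=1$ and $\int\ell\,dH'=-1$. Start with $P_0=H+H'$ and an open interval $Q_0$ of positive mass whose closure is compact in $(\theta_1,b)$.

Suppose $P\ge H'$ and $B_P=0$ on $Q$. Divide $Q$ into five intervals of equal mass. Let $N$ consist of smooth bumps inside the second and fourth, each with $\ell$-integral $1/2$. Put
$$P_+=P+n^{-1/2}N,\qquad P_-=P_++n^{-1/2}H'.$$
Then $v_{P_+}\le v_{P_-}\le(1+n^{-1/2})v_{P_+}$, which implies (19). On the middle interval, $B_{P_\pm}=\pm\frac12n^{-1/2}$. Also, $B_{P_+}$ vanishes on the first interval and $B_{P_-}$ on the fifth.

We can thus use (20) and iterate as in (II). Choose $n_k$ so large that the regret exceeds $2k\psi_{n_k}$, the earlier inequalities persist in the limit, and the added density has $C^k$ norm at most $2^{-k}$. The limit has a compactly supported $C^\infty$ density and satisfies (24).

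The formula for $q^*$ follows from (I) and (II) with $\psi_n=n^{-q}$. ∎

In the examples, constants may depend on the carrier.

**Example 1 (the asymmetry changes the exponent).** Let $b<\infty$ and $u(x)\asymp|x-\theta_0|^\alpha$ with $\alpha\ge0$. Put $\kappa=\alpha$ if $k_3>0$, and $\kappa=(\alpha-1)/2$ if $k_3=0$. Then
$$M_n\asymp\begin{cases}n^{-1/2},&\kappa<1,\\ (\log n/n)^{1/2},&\kappa=1,\\ n^{-1/(1+\kappa)},&\kappa>1.\end{cases} \tag{26}$$

For $\kappa<1$ this follows from (6), so let $\kappa\ge1$. By (23), blocks away from $\theta_0$ have uniformly bounded $V_i$. In the finitely many other blocks, $d_I\asymp\varepsilon$.

In the coordinate $t=\ell(x)$, the density of $m$ is at least $c|t|^\kappa$, and it is comparable to $t^\kappa$ for $t>0$. So the $j$-th nearest cell to $\theta_0$ in this coordinate has mass at least $c\varepsilon(j\varepsilon)^\kappa$, and the $j$-th cell on the right has mass of exactly this order. Therefore
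$$\max_iV_i(\varepsilon)\asymp\varepsilon\sum_{j\le1/\varepsilon}(j\varepsilon)^{-\kappa},$$
which gives (26). Only finitely many blocks matter, so $q^*$ equals the exponent in (26).

**Example 2 (truncated gamma).** Let $u(x)\propto x^\alpha e^{-x}$ on $(0,\infty)$, with $\alpha>-1$. Blocks away from $0$ have uniformly bounded $V_i$ by (23). Since $\ell'(0)>0$, the preceding calculation applies at $0$. Thus (26) holds with $\kappa=\alpha$, and $q^*$ is again its exponent. A carrier that is smooth and positive throughout $(a,b)$ can therefore force an arbitrarily small exponent, even at a fixed prior.

**Example 3 (Pareto).** Let $u(x)=\alpha x^{-\alpha-1}$ on $(1,\infty)$, with $\alpha>0$. Then $z_i=2^{i/\alpha}$, and (23) gives $V_i(\varepsilon)\le C2^{i(4/\alpha-1)}$. When $2^i\varepsilon$ is below a small constant, $\sum_Id_I\ge c4^{i/\alpha}$, and Cauchy–Schwarz gives the reverse inequality up to a constant. Hence
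$$M_n\asymp n^{-\min\{1/2,\ \alpha/(\alpha+4)\}},$$
with no logarithm at $\alpha=4$. Each $V_i$ is bounded, so $q^*=1/2$ for every $\alpha$. The heavy tail affects only the uniform exponent.

**Remark 1.** For $u(x)=e^{-x}$ on $(0,\infty)$, the prior in Theorem 3.2(III) has a marginal density with bounded derivatives of all orders. In the notation of [1], it also has $|\beta(x)|=O(e^{-x})$ and $w_i(x)=O((1+x^2)e^x)$. It therefore satisfies conditions (4)–(6) of Theorem 3.2 in [1] for every $s$ and every $\lambda<1$, with a suitable bound on the derivatives. So no test can raise the exponent in that theorem above $1/2$, while the test (12) attains $1/2$ for this carrier without any smoothness assumption.

**Remark 2.** The lower bounds slower than $n^{-1/2}$ use discrete priors. They do not conflict with the faster rates obtained under additional assumptions in [1] and [6–8].

**Remark 3.** If $a=-\infty$ and $u$ is integrable, then $M_n$ does not tend to zero. Let $P_+$ be a unit atom at $\theta_1$, and form $P_-$ by adding mass $2\ell(\theta_1)/|\ell(\theta)|$ at a point $\theta<\theta_0$. Then $B_{P_\pm}=\pm\ell(\theta_1)$ on $(\theta_1,b)$. For each $n$, condition (19) holds once $\theta$ is sufficiently negative, and (20) gives $M_n\ge c$.

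## References

[1] The source paper, on recursive empirical Bayes tests for the one-side truncation family with asymmetric loss functions. Its title and authors were omitted from the copy used.

[2] H. Robbins, An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 (1956), 157–163.

[3] M. V. Johns and J. Van Ryzin, Convergence rates for empirical Bayes two-action problems II. Continuous case, *Ann. Math. Statist.* 43 (1972), 934–947.

[4] J. C. van Houwelingen, Monotone empirical Bayes test for uniform distributions using the maximum likelihood estimator of a decreasing density, *Ann. Statist.* 15 (1987), 875–879.

[5] S. Y. Huang, Empirical Bayes testing procedures in some nonexponential families using asymmetric Linex loss function, *J. Statist. Plann. Inference* 46 (1995), 293–309.

[6] R. J. Karunamuni, Optimal rates of convergence of monotone empirical Bayes tests for uniform distributions, *Statistics & Decisions* 17 (1999).

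[7] J. Li and S. S. Gupta, Monotone empirical Bayes tests with optimal rate of convergence for a truncation parameter, *Statistics & Decisions* 19 (2001).

[8] T. Liang, Monotone empirical Bayes test for a truncation parameter distribution using linex loss, *Bull. Inst. Math. Acad. Sinica (N.S.)* 1 (2006), 397–411.

[9] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II and III, *Ann. Statist.* 19 (1991), 633–701.

[10] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[11] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, *IEEE Trans. Pattern Anal. Mach. Intell.* 4 (1982), 154–157.

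[14] B. Muckenhoupt, Hardy's inequality with weights, *Studia Math.* 44 (1972), 31–38.
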